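# A logarithmic threshold for testing semiparametric mixtures of nonparametric regressions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we ask how many components a normal mixture of nonparametric regressions can have before the constancy of its mixing proportions and variances ceases to be testable. The covariate has a positive Lipschitz density on an interval. The null model has at most $k$ components, and a fixed, sufficiently large constant bounds its variances, their reciprocals and the mean squared $C^2$ norm of its regression functions. The alternative is any fixed finite mixture with distinct components and twice continuously differentiable parameter functions whose proportions or variances do vary. We show that the $L^1$ distance from the alternative to the null model is $e^{-\Theta(k)}$. Consequently, constancy can be tested consistently from $n$ observations if $k\le c\log n$, while no test has asymptotic power above its size if $k\ge C\log n$. The upper bound on the distance is attained by an identifiable mixture with explicit proportions, a common variance and curves that never cross. The lower bound allows unequal variances and requires no separation of the null components.

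**Keywords** Approximation rate · Hypothesis testing · Mixture of regression models · Semiparametric mixture models · Total positivity

## 1 Introduction

Mixtures of regressions describe populations in which the effect of a covariate differs between unobserved groups, and their parametric assumptions have been relaxed in several ways. Huang and Yao (2012) let the mixing proportions be smooth functions of the covariate, and Huang et al. (2013) let the proportions, means and variances all be smooth functions. Xiang and Yao (2018) studied the intermediate model in which only the means vary. They proved its identifiability, estimated the proportions and variances at the root-$n$ rate, and derived a generalized likelihood ratio test of their model against that of Huang et al. (2013).

These results treat the number of components $k$ as fixed and known. In their discussion, Xiang and Yao (2018) note that $k$ may be unknown, warn that the asymptotics may fail when it is large, and ask about minimax properties. The issue matters especially for the test. A lack of fit can be explained either by varying proportions and variances or by a few more curves, and it is not clear when the data can separate these explanations.

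In this article, we determine the order of $k$ at which they no longer can. We fix an alternative with $C^2$ parameter functions and distinct components, and place a fixed, sufficiently large bound on the null parameters, including the average roughness of the curves. We construct a $k$-component null model within $Ce^{-ck}$ of the alternative in $L^1$, and prove that none is closer than $e^{-Ck}$. For a positive Lipschitz covariate density, the constancy hypothesis is therefore testable up to $k$ of order $\log n$ and no further. In the other direction, the construction shows that the fully nonparametric model can be imitated by the semiparametric one with logarithmically many curves.

The closest earlier work is that of Norets (2010, Sect. 5), who used conditional quantiles to approximate conditional densities by mixtures with constant proportions and flexible means. His results cover much wider classes of densities, with polynomial error bounds. Barrientos et al. (2012) proved related support results for dependent Dirichlet processes. Without a covariate, exponential rates follow from moment matching (Ghosal and van der Vaart 2001; Wu and Verdú 2010), and Ma et al. (2024) proved matching lower bounds for a known common variance. However, moment matching chooses the weights to suit the target, so in a regression they would in general depend on the covariate. We start from quantile curves, as Norets does, and reach an exponential rate by moving only the curves. Moving nodes with fixed weights is familiar from spherical designs (Bondarenko et al. 2013), and our iteration is modeled on those used in irregular sampling (Gröchenig 1992).

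The lower bound needs an inequality between mixing measures and densities that allows unequal variances and has a constant independent of $k$. The bounds of Wu and Yang (2020) assume a common variance. Those of Moitra and Valiant (2010) and Nguyen et al. (2026) allow unequal variances and are designed for fixed $k$. We borrow from Kalai et al. (2010) the idea of counting sign changes along the heat flow, but count them in the variance variable and turn the count into a quantitative bound by duality.

Section 2 gives the construction, the two bounds and the testing threshold. Section 3 contains two examples, and Sect. 4 discusses what remains open. The technical conditions and all proofs are in the Appendix.

## 2 Approximation procedure and asymptotic properties

### 2.1 The two mixture of regression models

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X$ has a density $q$ on $[0,1]$. Write $\phi(y|\mu,v)$ for the normal density with mean $\mu$ and variance $v$, and $\varphi,\Phi$ for the standard normal density and distribution function. The conditional density of $Y$ in the model of Xiang and Yao (2018) is

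$$g(y|x)=\sum_{j=1}^k\pi_j\,\phi(y|m_j(x),\sigma_j^2),\tag{1}$$

and in the model of Huang et al. (2013) it is

$$f(y|x)=\sum_{i=1}^Jp_i(x)\,\phi(y|\mu_i(x),v_i(x)).\tag{2}$$

For $B\ge1$, let $\mathcal M_k(B)$ consist of the densities (1), with zero proportions allowed, for which

$$B^{-1}\le\sigma_j^2\le B,\qquad\sum_{j=1}^k\pi_j\|m_j\|_{C^2}^2\le B.\tag{3}$$

Here $\|m\|_{C^2}=\max_{0\le a\le2}\sup_x|m^{(a)}(x)|$. Define

$$d(f,g)=\iint|f(y|x)-g(y|x)|\,q(x)\,dy\,dx,\qquad\Delta_k=\inf_{g\in\mathcal M_k(B)}d(f,g).\tag{4}$$

We use three conditions, stated in full in the Appendix. Condition (C1) says that $q$ is positive and Lipschitz. Condition (C2) bounds the parameter functions of $f$ in terms of two constants $\sigma^2$ and $L$. If these functions are $C^2$ and $p_i,v_i>0$, it holds for every $0<\sigma^2<\min_{i,x}v_i(x)$ and some $L$. Condition (C3) says that a proportion or variance of $f$ has a nonzero derivative at a point where the components are distinct. If the components are distinct everywhere, as positive definite Fisher information requires, (C3) is exactly the alternative hypothesis of Xiang and Yao (2018).

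### 2.2 Approximation procedure and its optimality

#### 2.2.1 Corrected quantile curves

Let $\eta>0$ be a small constant, and put

$$\Omega=(\eta k/2)^{1/2},\qquad\delta=2\Omega/k=\eta/\Omega,\qquad I=[-\Omega,\Omega],\qquad z_j=-\Omega+j\delta.$$

For $z\in(z_{j-1},z_j]$, write $\bar z=z_j$.

**Step 1: the global parameters.** Give every component the variance $\sigma^2$ of (C2), and set

$$\pi_j=\frac{\Phi(z_j)-\Phi(z_{j-1})}{\Phi(\Omega)-\Phi(-\Omega)},\qquad j=1,\ldots,k.\tag{5}$$

**Step 2: the initial curves.** Put $\tau_i^2=v_i-\sigma^2$ and $\rho(x,t)=\sum_ip_i(x)\phi(t|\mu_i(x),\tau_i^2(x))$, so that $f(y|x)=\int\phi(y|t,\sigma^2)\rho(x,t)\,dt$. Let $F(x,\cdot)$ be the distribution function of $\rho(x,\cdot)$, and define $Q$ by $F(x,Q(x,z))=\Phi(z)$. The initial curves are $Q(\cdot,z_j)$. The rounding error is $r(x,z)=Q(x,\bar z)-Q(x,z)$.

**Step 3: the correction.** Fix an even real Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Let $\kappa_\Omega(t)=\Omega\kappa(\Omega t)$ and

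$$M(x,w,z,s)=\frac{\varphi(z)\,\kappa_\Omega\{Q(x,w)-Q(x,z)-s\}}{\rho(x,Q(x,z)+s)}.\tag{6}$$

For $\xi\in C^1(I)$ and $w\in I$, define

$$\mathcal A(x,\xi)(w)=\int_I\left\{\xi(z)M(x,w,z,0)-\int_0^{r(x,z)+\xi(\bar z)}M(x,w,z,s)\,ds\right\}dz.\tag{7}$$

Iterate $\xi\mapsto\mathcal A(x,\xi)$ from $\xi=0$, call the limit $\xi(x,\cdot)$, and set

$$m_j(x)=Q(x,z_j)+\xi(x,z_j),\qquad g_k(y|x)=\sum_{j=1}^k\pi_j\,\phi(y|m_j(x),\sigma^2).\tag{8}$$

Step 3 cancels the part of the discretization error, measured relative to $\rho$, that has frequency below $\Omega$. The normal kernel damps the higher frequencies.

#### 2.2.2 Asymptotic properties

**Theorem 1** *Suppose that the smoothness condition (C2) holds. There are positive constants $\eta,c,C$ and $B_0\ge1$, depending only on $\sigma^2$ and $L$, such that for every $k\ge2/\eta$:*

(i) *the iteration in Step 3 converges, and $g_k\in\mathcal M_k(B_0)$;*

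(ii) *$m_1(x)<\cdots<m_k(x)$ for all $x\in[0,1]$;*

(iii) *$\sup_x\int|f(y|x)-g_k(y|x)|\,dy\le Ce^{-ck}$.*

The constants do not depend on $J$, and the same proportions and variance serve every $f$ with the given $\sigma^2$ and $L$. By (ii), $g_k$ satisfies the identifiability conditions in Proposition 1 of Xiang and Yao (2018). Its Fisher information is also positive definite at every $x$, since distinct normal densities are linearly independent over the polynomials.

The converse rests on the following inequality. For a finitely supported probability measure $G$ on $\mathbb R\times(0,\infty)$, let $f_G(y)=\int\phi(y|\mu,v)\,dG(\mu,v)$.

**Proposition 1** *Let $\chi$ be a smooth function with compact support in $\mathbb R\times(0,\infty)$. There is a constant $C_\chi$, depending only on $\chi$, such that*

$$\left|\int\chi\,d(G-H)\right|\le C_\chi\,\|f_G-f_H\|_1^{1/(8N+4)}\tag{9}$$

*for every $N$ and all probability measures $G,H$ that together have at most $N$ support points.*

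**Theorem 2** *Suppose that (C1)–(C3) hold, so that $f$ is smooth and violates constancy. There is $c_0>0$, depending only on $f$ and $q$, such that for all $k\ge1$ and $B\ge1$,*

$$\Delta_k\ge(c_0/B)^{8(k+J)+4}.$$

*Hence, for fixed $f$ and fixed $B\ge B_0$, we have $\log(1/\Delta_k)\asymp k$ as $k\to\infty$.*

Thus, within $\mathcal M_k(B)$, unequal variances, crossing curves and proportions tailored to $f$ can improve the exponent in Theorem 1 by at most a constant factor.

### 2.3 Hypothesis testing

We now test $H_0$: the conditional density belongs to $\mathcal M_k(B)$, where $k$ may depend on $n$. Let $\hat p$ be the histogram density estimate of $(X,Y)$ on squares of side $h=1/\lceil n^{1/4}\rceil$, and let $\hat q$ be its first marginal. Define

$$S_n=\inf_{g\in\mathcal M_k(B)}\iint|\hat p(x,y)-\hat q(x)g(y|x)|\,dy\,dx.\tag{10}$$

This statistic requires no knowledge of $f$ or $q$.

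**Theorem 3** *Suppose that the design condition (C1) and the smoothness condition (C2) hold, and fix $B\ge B_0$.*

(i) *There are $c,C>0$, depending only on $\sigma^2$ and $L$, such that for all $n$ and $k$, every test $\Psi_n$ satisfies*

$$E_f\Psi_n\le\sup_{g\in\mathcal M_k(B)}E_g\Psi_n+Cne^{-ck}.$$

*In particular, the power exceeds the size by at most $C/n$ when $k\ge(2/c)\log n$.*

(ii) *The test that rejects when $S_n>n^{-1/5}$ has size $O(n^{-1/20})$, uniformly in $k$. If $f$ is fixed and also satisfies (C3), there is $c_1>0$, depending on $f$, $q$ and $B$, such that the power at $f$ tends to one whenever $k\le c_1\log n$.*

Part (i) applies even to tests that know $f$. It also allows $f$ to change with $n$, with $J=k$ for instance, provided that $\sigma^2$ and $L$ stay fixed. No recalibration or modification of the generalized likelihood ratio test can therefore pass this threshold.

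Some restriction on roughness, such as (3), is needed for any positive result. To see this, cut $[0,1]$ into $R$ equal intervals and draw independent standard normal variables $Z_1,\ldots,Z_R$. Put $m(x)=Q(x,Z_l)$ on the $l$th interval, and join the pieces smoothly on a fixed set of total length $1/R$. With probability $1-O(n^2/R)$, the covariates avoid this set and fall in different intervals. On that event, responses drawn from $\phi(y|m(x),\sigma^2)$ have, after averaging over the $Z_l$, exactly their law under $f$. Letting $R\to\infty$ shows that without a restriction no test has power above its size, even for $k=1$.

## 3 Examples

*Example 1 (Varying proportions)* Take the two components in the simulation study of Xiang and Yao (2018),

$$\mu_1(x)=4-\sin(2\pi x),\qquad\mu_2(x)=1.5+\cos(3\pi x),\qquad v_1=0.09,\qquad v_2=0.16,$$

with $X$ uniform, but let $p_1(x)=0.5+0.2x$. Conditions (C1)–(C3) hold with $\sigma^2=0.04$. The two regression curves never meet, and the upper group grows from 50% to 70% of the population. Nevertheless, a sample of size $n$ is asymptotically indistinguishable from one generated by $O(\log n)$ noncrossing curves with constant proportions and common variance $0.04$. The change in $p_1$ is reproduced by curves that pass from the lower group to the upper one. By Theorem 3(ii), no sequence of models in $\mathcal M_k(B)$ with $k=o(\log n)$ can do the same.

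*Example 2 (Varying variance)* Let $J=1$, with $C^2$ functions $\mu_1$ and $v_1>0$, where $v_1$ is not constant. Now $Q(x,z)=\mu_1(x)+\tau_1(x)z$, so the shape of $\rho(x,\cdot)$ does not depend on $x$. In this special case a single Gauss–Hermite rule works for all $x$, and an exponential upper bound already follows from Wu and Verdú (2010). Theorem 1 removes the need for a fixed shape. Theorem 2 shows that the exponential order is optimal over all of $\mathcal M_k(B)$, including its members with unequal variances.

## 4 Discussion

For fixed smooth alternatives with distinct components, and under the bound (3), the constancy hypothesis of Xiang and Yao (2018) is testable up to $k$ of order $\log n$ and no further. This is consistent with their theory for fixed $k$. It shows that evidence about constancy always depends on an upper bound for the number of components, and that the bound must be quite small.

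Three questions remain. First, we have determined the order of the threshold, but the constants in the two parts of Theorem 3 do not match. Second, the statistic (10) is a theoretical device, and we do not know whether the generalized likelihood ratio test remains valid up to the same order. Third, when $k\asymp\log n$, the smallest proportions in (5) decay like a power of $n$. We have not determined how a lower bound on all the proportions would change the answer.

## Appendix

### Technical conditions

(C1) The density $q$ is fixed, Lipschitz and positive on $[0,1]$.

(C2) The functions $p_i,\mu_i,v_i$ belong to $C^2[0,1]$, with $p_i>0$ and $\sum_ip_i=1$. There are constants $\sigma^2>0$ and $L\ge1$ such that, for all $i$,

$$\|\mu_i\|_{C^2}\le L,\qquad\|v_i\|_{C^2}\le L,\qquad|p_i'|+|p_i''|\le Lp_i,\qquad v_i\ge\sigma^2+L^{-1}.$$

(C3) At some $x_0\in(0,1)$, the pairs $(\mu_i(x_0),v_i(x_0))$ are distinct, and $(p_i'(x_0),v_i'(x_0))\ne(0,0)$ for some $i$.

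### Proof of Theorem 1

Write $\langle z\rangle=1+|z|$. We assume $\eta\le1\le\Omega$, so that $\delta\le1$. The constants $c,C$ and those implied by $\asymp$ depend only on $\sigma^2$, $L$ and the fixed function $\kappa$. They do not depend on $\eta$ until the last line of the proof. Subscripts $x,z,t,s$ denote partial derivatives.

**Lemma 1** *We have $\langle Q(x,z)\rangle\asymp\langle z\rangle$ and*

$$Q_z\asymp1,\qquad|\partial_x^aQ|\le C\langle z\rangle^{2a-1},\qquad|\partial_x^aQ_z|\le C\langle z\rangle^{2a}\qquad(a=1,2).\tag{11}$$

*Let $\mathcal E(t)=\Omega\langle\Omega t\rangle^{-6}$. For $w,z\in I$, $|s|\le1/\Omega$, $a\in\{0,1,2\}$ and $b,l\in\{0,1\}$,*

$$|\partial_x^ar|\le C\delta\langle z\rangle^{2a},\qquad|\partial_x^a\partial_s^b\partial_w^lM|\le C\,\Omega^{b+l}\langle z\rangle^{2a}\mathcal E(w-z).\tag{12}$$

*Proof.* The quantile $Q(x,z)$ lies between the smallest and the largest of the numbers $\mu_i+\tau_iz$, so $\langle Q\rangle\asymp\langle z\rangle$. The Mills ratio, applied to each component, gives $\min(F,1-F)\asymp\rho/\langle t\rangle$. Likewise $\min(\Phi,1-\Phi)\asymp\varphi/\langle z\rangle$. Hence $Q_z=\varphi(z)/\rho(x,Q)\asymp1$.

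Differentiating component by component gives

$$|\partial_x^a\partial_t^b\rho|\le C\langle t\rangle^{2a+b}\rho\quad(a\le2,\ b\le3),\qquad|\partial_x^aF|\le C\langle t\rangle^{2a-1}\rho\quad(a=1,2).$$

For the second bound, differentiate $F$ when $t\le0$ and $1-F$ when $t>0$, and apply the Mills ratio to the terms in which only $p_i$ is differentiated. Now (11) follows from

$$Q_x=-F_x/\rho,\qquad Q_{xx}=-(F_{xx}+2\rho_xQ_x+\rho_tQ_x^2)/\rho,\qquad Q_z=\varphi/\rho.$$

Integrating $\partial_x^aQ_z$ from $z$ to $\bar z$ gives the bound on $r$.

On the range considered, $|\partial_t\log\rho|\le C\Omega$, so the factor $\varphi(z)/\rho(x,Q+s)$ in (6) is bounded. By the estimates above, its derivative $\partial_x^a\partial_s^b$ is at most $C\langle z\rangle^{2a+b}\le C\Omega^b\langle z\rangle^{2a}$ in absolute value.

The other factor is $\Omega\kappa(A)$, where $A=\Omega\{Q(x,w)-Q(x,z)-s\}$. Put $\Gamma=\langle\Omega(w-z)\rangle$. Then $\langle A\rangle\asymp\Gamma$, $\langle w\rangle\le\langle z\rangle\Gamma$ and $A_s=-\Omega$. By (11),

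$$|\partial_x^aA|\le C\langle z\rangle^{2a}\Gamma^{2a+1},\qquad|\partial_x^a\partial_wA|\le C\Omega\langle z\rangle^{2a}\Gamma^{2a}.$$

The rapid decay of $\kappa$ and its derivatives absorbs all powers of $\Gamma$, which proves (12). □

*The fixed point.* On $C^1(I)$, consider the norms

$$\|\xi\|_{(p)}=\sup_{w\in I}\,\langle w\rangle^{-p}\{|\xi(w)|+\Omega^{-1}|\xi'(w)|\},\qquad p=0,2,4.$$

For these $p$, we have $\int\mathcal E(w-z)\langle z\rangle^p\,dz\le C\langle w\rangle^p$. Write $M(s)=M(x,w,z,s)$ and $s^*=r(x,z)+\xi(\bar z)$.

For small $\eta$ we have $|r|\le1/\Omega$, and (12) gives $\|\mathcal A(x,0)\|_{(0)}\le C_0\delta$. On the ball $\|\xi\|_{(0)}\le3C_0\delta$, we have $|s^*|\le C\delta<1/\Omega$ if $\eta$ is small. The derivative of $\mathcal A$ with respect to $\xi$ is

$$(\mathcal A_\xi\zeta)(w)=\int_I\big[\{\zeta(z)-\zeta(\bar z)\}M(0)+\zeta(\bar z)\{M(0)-M(s^*)\}\big]\,dz.$$

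Since $\Omega\delta=\eta$,

$$|\zeta(z)-\zeta(\bar z)|\le C\eta\langle z\rangle^p\|\zeta\|_{(p)},\qquad|\partial_w^l\{M(0)-M(s^*)\}|\le C\eta\,\Omega^l\mathcal E(w-z).$$

Thus, for small $\eta$,

$$\|\mathcal A_\xi\zeta\|_{(p)}\le C\eta\|\zeta\|_{(p)}\le\tfrac12\|\zeta\|_{(p)},\qquad p=0,2,4.\tag{13}$$

So $\mathcal A(x,\cdot)$ is a contraction of the ball into itself. The iteration converges to a fixed point with $\|\xi\|_{(0)}\le2C_0\delta$. Moreover, $Q_z+\xi_z\ge c-2C_0\eta>0$ for small $\eta$, which proves (ii).

*Smoothness of the curves.* The map $\mathcal A$ is twice continuously differentiable in $(x,\xi)$, and the fixed point is interior to the ball. By (13) and the implicit function theorem, $x\mapsto\xi(x,\cdot)$ is $C^2$. Differentiating the fixed point equation gives

$$\xi_x=\mathcal A_\xi\xi_x+\int_IU_1\,dz,\qquad\xi_{xx}=\mathcal A_\xi\xi_{xx}+\int_IU_2\,dz.$$

Here, with $s_x^*=r_x+\xi_x(\bar z)$,

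$$\begin{aligned}
U_1&=\xi(z)M_x(0)-\int_0^{s^*}M_x\,ds-r_xM(s^*),\\
U_2&=2\xi_x(z)M_x(0)+\xi(z)M_{xx}(0)-\int_0^{s^*}M_{xx}\,ds\\
&\quad-2s_x^*M_x(s^*)-(s_x^*)^2M_s(s^*)-r_{xx}M(s^*).
\end{aligned}$$

By (12), $|\partial_w^lU_1|\le C\delta\Omega^l\langle z\rangle^2\mathcal E(w-z)$, so (13) yields $\|\xi_x\|_{(2)}\le C\delta$. Hence $|s_x^*|\le C\delta\langle z\rangle^2$. Using $\Omega\delta\le1$, we then obtain $|\partial_w^lU_2|\le C\delta\Omega^l\langle z\rangle^4\mathcal E(w-z)$ and $\|\xi_{xx}\|_{(4)}\le C\delta$.

Together with (11), this gives $\|m_j\|_{C^2}\le C\langle z_j\rangle^4$. Therefore

$$\sum_j\pi_j\|m_j\|_{C^2}^2\le C\int\langle z\rangle^8\varphi(z)\,dz,$$

which proves (i).

*The approximation error.* Fix $x$ and omit it from $Q$, $\rho$ and $\xi$. For bounded continuous $h$, let

$$\Lambda(h)=\int_I\varphi(z)\left\{\int_0^{s^*}\frac h\rho(Q(z)+s)\,ds-\xi(z)\frac h\rho(Q(z))\right\}dz.$$

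Then $|\Lambda(h)|\le C\Omega\delta\|h\|_\infty\le C\|h\|_\infty$. Put $\gamma(t)=-\Lambda\{\kappa_\Omega(t-\cdot)\}$, so that $|\gamma|\le C\Omega$. The fixed point equation says that $\xi(w)=\gamma(Q(w))$ for $w\in I$.

Let $\psi_y(t)=\phi(y|t,\sigma^2)$, $h_y=\psi_y'\rho$ and $Z=\int_I\varphi$. Since $Q(z)+s^*=m_j$ on $(z_{j-1},z_j]$,

$$Zg_k(y|x)-\int_I\varphi\,\psi_y(Q)\,dz=\Lambda(h_y)+\int_I\varphi\,\gamma(Q)\psi_y'(Q)\,dz.$$

Taken over all of $\mathbb R$, the integral on the left equals $f(y|x)$. By Fubini's theorem, the one on the right then equals $\int\gamma h_y\,dt=-\Lambda(\kappa_\Omega*h_y)$. Hence

$$Zg_k(y|x)-f(y|x)=\Lambda(h_y-\kappa_\Omega*h_y)-\int_{|z|>\Omega}\varphi\,\{\psi_y(Q)+\gamma(Q)\psi_y'(Q)\}\,dz.\tag{14}$$

The last term has $L^1(dy)$ norm at most $C\Omega e^{-\Omega^2/2}$. For the first term, use $\psi_y'(t)=(y-t)\psi_y(t)/\sigma^2$ and

$$\psi_y(t)\,\phi(t|\mu_i,\tau_i^2)=\phi(y|\mu_i,v_i)\,\phi\!\left(t\,\Big|\,\frac{\tau_i^2y+\sigma^2\mu_i}{v_i},\frac{\sigma^2\tau_i^2}{v_i}\right).$$

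These identities show that the Fourier transform of $h_y$ satisfies $|\hat h_y(\omega)|\le C\langle y\rangle f(y|x)e^{-c\omega^2}$. Since the transform of $\kappa_\Omega$ equals one on $[-\Omega,\Omega]$,

$$\|h_y-\kappa_\Omega*h_y\|_\infty\le C\langle y\rangle f(y|x)e^{-c\Omega^2}.$$

Integrating the absolute value of (14) in $y$, and using $1-Z\le2e^{-\Omega^2/2}$, bounds the error in (iii) by $Ce^{-c\Omega^2}$. Since $\Omega^2=\eta k/2$, this proves (iii). □

### Proof of Proposition 1

The notation of this proof is independent of the preceding one. For $t>0$ and $y,a\ge0$, let

$$K_t^+(y,a)=\phi(y|a,t)+\phi(y|-a,t),\qquad K_t^-(y,a)=\frac ya\{\phi(y|a,t)-\phi(y|-a,t)\},$$

with $K_t^-(y,0)=2y^2t^{-1}\phi(y|0,t)$. These are the transition densities, from $a$ to $y$, of the norm of Brownian motion in dimensions one and three. Each family is therefore a semigroup acting on finite signed measures on $[0,\infty)$.

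Up to positive factors depending on $y$ alone or on $a$ alone, each kernel is a power series in $(ay)^2$ with positive coefficients. It is thus totally positive for $y>0$ and $a\ge0$. We use the variation diminishing theorem (Karlin 1968, Chap. 5, Theorem 3.1): a totally positive kernel does not increase the number of sign changes, and if that number is finite and unchanged, the order of the signs is also unchanged.

For a signed measure $\nu$ and $s\in\{+,-\}$, consider splittings of $[0,\infty)$ into consecutive intervals on which $\nu$ has alternating weak signs, starting with $s$. Empty intervals and single points are allowed. Let $\ell_s(\nu)$ be the least number of intervals in such a splitting, so that $\ell_s(0)=1$. The following rules hold.

(a) $\ell_{-s}(\nu)\le\ell_s(\nu)+1$.

(b) Adding a point mass increases $\ell_s$ by at most two.

(c) If $\nu\{0\}=0$, adding a point mass of sign $s$ at zero does not increase $\ell_s$.

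(d) If $\nu$ has a continuous density whose value at zero is nonzero with sign $s$, then $\ell_s(\nu)\le\ell_{-s}(\nu)-1$.

(e) Applying $K_t^+$ or $K_t^-$ does not increase $\ell_s$.

Rules (a)–(d) follow from the definition, and (e) restates the variation diminishing theorem.

**Lemma 2** *Let $a_l>0$, $v_l\in(0,1)$ and $c_l\in\mathbb R$ for $l=1,\ldots,N$.*

(i) *The function $b(v)=\sum_{l:v_l>v}c_l\,\phi(a_l|0,v_l-v)$ changes sign at most $2N$ times on $(0,1)$.*

(ii) *Let $1>t_1>\cdots>t_m>0$ with $m\ge1$, and let $\beta_1,\ldots,\beta_m$ be nonzero numbers with at most $2N$ sign changes. Then*

$$W(y)=\sum_{i=1}^m\beta_iK_{t_i}^-(y,0)+\sum_{l=1}^Nc_lK_{v_l}^-(y,a_l)$$

*is not identically zero and changes sign at most $4N$ times on $(0,\infty)$.*

*Proof.* (i) Let $w_v(y)=\sum_{l:v_l>v}c_lK_{v_l-v}^+(y,a_l)$, so that $w_v(0)=2b(v)$. As $v$ decreases from one, $w_v$ starts from zero and evolves by $K^+$, and the mass $c_l$ is added at $a_l$ when $v$ passes $v_l$.

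Suppose that $b$ has alternating nonzero signs $s_0,\ldots,s_S$ at points $v^{(0)}>\cdots>v^{(S)}$. Let $L_i=\ell_{s_i}(w_{v^{(i)}})$. Let $n_i$ count the $v_l$ in $(v^{(i)},v^{(i-1)}]$, where $v^{(-1)}=1$. Rules (b), (d) and (e) give $L_0\le1+2n_0$ and

$$L_i\le\ell_{s_{i-1}}(w_{v^{(i)}})-1\le L_{i-1}+2n_i-1.$$

Hence $1\le L_S\le1+2N-S$, that is, $S\le2N$.

(ii) The function $W$ is generated in the same way by $K^-$, with the additional mass $\beta_i$ placed at zero at level $t_i$. Follow $\ell_s$ along this evolution, starting with $s$ equal to the sign of $\beta_1$, and switch $s$ just before adding a $\beta_i$ of the other sign. By (a), the switches add at most $2N$. By (b), the masses $c_l$ add at most $2N$. By (c) and (e), nothing else increases the count. Thus $\ell_s(W)\le4N+1$ for some $s$.

Finally, distinct normal densities are linearly independent over the polynomials, as their behavior at $+\infty$ shows. The terms of $W$ with mean zero have distinct variances and nonzero coefficients, so $W\not\equiv0$. □

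**Lemma 3** *Let $y_l\in\mathbb R$, $v_l\in(0,1)$ and $c_l\in\mathbb R$ for $l=1,\ldots,N$. Put $D=4N$ and*

$$u(y,v)=\sum_{l:v_l>v}c_l\,\phi(y|y_l,v_l-v),\qquad\epsilon=\int e^{y^2}|u(y,0)|\,dy.$$

*For every $y_0\notin\{y_1,\ldots,y_N\}$, there is a real polynomial $P$ of degree at most $D$, with $\max_{[0,1]}|P|=1$, such that*

$$\int_0^1|P(v)\,u(y_0,v)|\,dv\le14^De^{y_0^2}\epsilon.\tag{15}$$

*Proof.* Put $a_l=|y_l-y_0|$. Then $u(y_0,v)$ is the function $b(v)$ of Lemma 2, and we may assume that it does not vanish identically on $(0,1)$. For a polynomial $P$, define

$$\psi_P(y,v)=\sum_{r\ge0}\frac{2^rP^{(r)}(v)}{(2r+1)!}\,y^{2r+1}.$$

This polynomial is odd in $y$ and satisfies $\partial_v\psi_P=\frac12\partial_y^2\psi_P$ and $\partial_y\psi_P(0,v)=P(v)$. Consequently,

$$\int_0^\infty\frac{\psi_P(y,0)}y\,K_t^-(y,a)\,dy=\begin{cases}\psi_P(a,t)/a,&a>0,\\ P(t),&a=0.\end{cases}\tag{16}$$

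Integration by parts also gives, for $v<v_l$,

$$\frac d{dv}\int_0^\infty\psi_P(y,v)K_{v_l-v}^+(y,a_l)\,dy=-P(v)\,\phi(a_l|0,v_l-v).$$

Integrating over $(0,v_l)$, multiplying by $c_l$ and summing, we obtain

$$\int_0^1Pb\,dv=\int_{\mathbb R}\psi_P(|y-y_0|,0)\,u(y,0)\,dy-\sum_lc_l\,\psi_P(a_l,v_l).\tag{17}$$

Let $V$ be the space of real polynomials of degree at most $D$ with $\psi_P(a_l,v_l)=0$ for all $l$. Its dimension is at least $D+1-N>0$. We claim that $V$ contains a nonzero $P$ with $Pb\ge0$ on $(0,1)$.

Consider the convex hull, in the dual of $V$, of the functionals $P\mapsto b(t)P(t)$ with $t\in(0,1)$ and $b(t)\ne0$. If it does not contain zero, the claim follows from the separation theorem in finite dimensions. Suppose that it does. Then there are $t_1>\cdots>t_m$ and numbers $\beta_i$ with $\beta_ib(t_i)>0$ such that $\sum_i\beta_iP(t_i)=0$ on $V$. By the definition of $V$, there are numbers $c_l'$ such that

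$$\sum_i\beta_iP(t_i)+\sum_lc_l'\,\psi_P(a_l,v_l)/a_l=0\qquad\text{whenever }\deg P\le D.$$

Form $W$ as in Lemma 2(ii), with coefficients $\beta_i$ and $c_l'$. As $P$ varies, $\psi_P(y,0)/y$ runs through all polynomials in $y^2$ of degree at most $D$. By (16), $W$ is orthogonal on $(0,\infty)$ to all of them.

On the other hand, the $\beta_i$ have at most $2N$ sign changes by Lemma 2(i). By Lemma 2(ii), $W$ is nonzero and changes sign at no more than $D$ points $\zeta_j>0$. Its integral against $\prod_j(y^2-\zeta_j^2)$ is therefore nonzero. This contradiction proves the claim.

Normalize this $P$ so that $\max_{[0,1]}|P|=1$. Bernstein's inequality states that a polynomial of degree at most $D$ bounded by one on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^D$. Hence $|P|\le7^D$ on the unit disc, and $|P^{(r)}(0)|\le7^Dr!$. Since $2^rr!/(2r+1)!\le1/(2^rr!)$,

$$|\psi_P(y,0)|\le7^D|y|\sum_{r\le D}\frac{(y^2/2)^r}{r!}\le14^D|y|e^{y^2/4}\le14^De^{y^2/2}.$$

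In (17), the last sum vanishes and $Pb=|Pb|$. The inequality $(y-y_0)^2/2\le y^2+y_0^2$ now gives (15). □

We can now prove the proposition. Let $\epsilon=\|f_G-f_H\|_1$. If $\epsilon=0$, then $G=H$, so assume $\epsilon>0$. Completing the square gives

$$e^{-y^2}\phi(y|\mu,v)=\omega(\mu,v)\,\phi\!\left(y\,\Big|\,\frac\mu{1+2v},\frac v{1+2v}\right),\qquad\omega(\mu,v)=\frac{e^{-\mu^2/(1+2v)}}{\sqrt{1+2v}}\le1.$$

The map $T(\mu,v)=(\mu,v)/(1+2v)$ is a diffeomorphism of $\mathbb R\times(0,\infty)$ onto $\mathbb R\times(0,\frac12)$. Let the image of the measure $\omega\cdot(G-H)$ under $T$ have masses $c_l$ at $(y_l,v_l)$, and define $u$ as in Lemma 3. Then $\sum_l|c_l|\le2$ and $u(y,0)=e^{-y^2}(f_G-f_H)(y)$, so the two meanings of $\epsilon$ agree.

Put $\tilde\chi=(\chi/\omega)\circ T^{-1}$, extended by zero. It is smooth, with compact support in $[-R,R]\times(0,1)$ for some $R$ depending only on $\chi$. Differentiating $\int\tilde\chi(y,v)\phi(y|y_l,v_l-v)\,dy$ in $v$ and integrating over $(0,v_l)$ gives

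$$\int\chi\,d(G-H)=\sum_lc_l\,\tilde\chi(y_l,v_l)=\int_0^1\!\!\int_{-R}^R\left(\partial_v\tilde\chi-\tfrac12\partial_y^2\tilde\chi\right)u\,dy\,dv.\tag{18}$$

Let $\lambda=56\,\epsilon^{1/(D+2)}$. It suffices to bound (18) by $C_\chi\sqrt\lambda$, because $2D+4=8N+4$. This is trivial if $\lambda>1$, so assume $\lambda\le1$.

The Remez inequality (Borwein and Erdélyi 1995, Sect. 5.1) gives $\max_{[0,1]}|P|\le(4/|A|)^D\sup_A|P|$ whenever $\deg P\le D$ and $A\subset[0,1]$ has measure $|A|>0$. Thus the polynomial in Lemma 3 satisfies $|P|\ge(\lambda/4)^D$ outside a set of measure at most $\lambda$. By (15) and Markov's inequality, for all but finitely many $y_0\in[-R,R]$,

$$\big|\{v\in[0,1]:|u(y_0,v)|>\lambda\}\big|\le\lambda+56^De^{R^2}\epsilon\,\lambda^{-D-1}\le(1+e^{R^2})\lambda.$$

Also,

$$\|u\|_{L^2(\mathbb R\times[0,1])}\le\sum_l|c_l|\left\{\int_0^1(4\pi t)^{-1/2}\,dt\right\}^{1/2}\le2.$$

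Splitting according to whether $|u|\le\lambda$ and using the Cauchy–Schwarz inequality, we get

$$\int_0^1\!\!\int_{-R}^R|u|\,dy\,dv\le2R\lambda+2\{2R(1+e^{R^2})\lambda\}^{1/2}.$$

Together with (18), this proves (9). □

### Proof of Theorem 2

Let $g\in\mathcal M_k(B)$. Let $G_x$ put mass $p_i(x)$ at $(\mu_i(x),v_i(x))$, and let $H_x$ put mass $\pi_j$ at $(m_j(x),\sigma_j^2)$. Set $\theta=d(f,g)^{1/\{8(k+J)+4\}}$. By Proposition 1, Jensen's inequality and (C1), every smooth compactly supported $\chi$ satisfies

$$\int_0^1\left|\int\chi\,d(G_x-H_x)\right|dx\le C\theta,\tag{19}$$

where $C$ depends only on $\chi$ and $q$.

Take $x_0$ and $i$ from (C3). Choose $\chi$ to vanish near all atoms of $G_{x_0}$ except the $i$th. Near the $i$th atom, let $\chi(\mu,v)=1$ if $p_i'(x_0)\ne0$, and $\chi(\mu,v)=v$ otherwise. On a small interval $U$ around $x_0$, the function $A(x)=\int\chi\,dG_x$ equals $p_i(x)$ or $p_i(x)v_i(x)$, respectively. In both cases $A'(x_0)\ne0$, so

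$$a_0=\inf_{a\in\mathbb R}\int_U|A(x)-a|\,dx>0.$$

Moreover, $\int(\partial_\mu\chi)^2\,dG_x=0$ for $x\in U$.

Let $A^*(x)=\int\chi\,dH_x$. Since $\pi_j$ and $\sigma_j^2$ are constant, (3) and the Cauchy–Schwarz inequality give

$$\left|\frac{dA^*}{dx}\right|^2=\Big|\sum_j\pi_j\,\partial_\mu\chi(m_j(x),\sigma_j^2)\,m_j'(x)\Big|^2\le B\int(\partial_\mu\chi)^2\,dH_x.$$

Applying (19) to $(\partial_\mu\chi)^2$ shows that $A^*$ varies by at most $(CB\theta)^{1/2}$ on $U$. Applying (19) to $\chi$ then gives

$$a_0\le C\theta+(CB\theta)^{1/2}.$$

Since $B\ge1$, it follows that $\theta\ge c_0/B$, with $c_0$ depending only on $f$ and $q$. This is the lower bound. The last assertion follows by combining it with Theorem 1. □

### Proof of Theorem 3

(i) For $k\ge2/\eta$, the density $g_k$ of Theorem 1 belongs to $\mathcal M_k(B)$. The total variation distance between the laws of the sample under $f$ and under $g_k$ is at most $n\,d(f,g_k)/2\le Cne^{-ck}$. For smaller $k$, the assertion is trivial after enlarging $C$.

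(ii) Let the true conditional density $g_0$ be $f$ or a member of $\mathcal M_k(B)$, and put $p=qg_0$. By (C1), (C2) and (3), both $\|\nabla p\|_1$ and $EY^2$ are bounded by a constant independent of $k$ and $g_0$. The $L^1$ Poincaré inequality on each square gives $\|E\hat p-p\|_1\le Ch$.

For a square $A$ of the histogram, let $P_A$ be its probability and $y_A$ the second coordinate of its center. Then

$$E\|\hat p-E\hat p\|_1\le\sum_A\left(\frac{P_A}n\right)^{1/2}\le\frac1{\sqrt n}\Big(\sum_AP_A\langle y_A\rangle^2\Big)^{1/2}\Big(\sum_A\langle y_A\rangle^{-2}\Big)^{1/2}\le\frac C{h\sqrt n}.$$

Hence $E\|\hat p-p\|_1\le Cn^{-1/4}$. Since $\|\hat q-q\|_1\le\|\hat p-p\|_1$,

$$\Big|S_n-\inf_{g\in\mathcal M_k(B)}d(g_0,g)\Big|\le2\|\hat p-p\|_1.$$

Under $H_0$ the infimum is zero, so Markov's inequality bounds the size by $Cn^{-1/20}$. Under $f$ the infimum is $\Delta_k$. By Theorem 2, there is $c_1>0$ such that $\Delta_k\ge2n^{-1/5}$ for all large $n$ and all $k\le c_1\log n$. The probability of accepting $H_0$ is then at most $Cn^{-1/20}$. □

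## References

Barrientos, A. F., Jara, A., Quintana, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis*, *7*, 277–310.

Bondarenko, A., Radchenko, D., Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, *178*, 443–452.

Borwein, P., Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. New York: Springer.

Ghosal, S., van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, *29*, 1233–1263.

Gröchenig, K. (1992). Reconstruction algorithms in irregular sampling. *Mathematics of Computation*, *59*, 181–194.

Huang, M., Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *Journal of the American Statistical Association*, *107*, 711–724.

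Huang, M., Li, R., Wang, S. (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association*, *108*, 929–941.

Kalai, A. T., Moitra, A., Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 553–562.

Karlin, S. (1968). *Total positivity*, Vol. I. Stanford: Stanford University Press.

Ma, Y., Wu, Y., Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Moitra, A., Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, 93–102.

Nguyen, H., Le, D., Rinaldo, A., Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *The Annals of Statistics*, *38*, 1733–1766.

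Wu, Y., Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *Proceedings of the 48th Annual Allerton Conference on Communication, Control, and Computing*, 620–628.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, *48*, 1981–2007.

Xiang, S., Yao, W. (2018). Semiparametric mixtures of nonparametric regressions. *Annals of the Institute of Statistical Mathematics*, *70*, 131–154.
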